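# On the Speed Limit of Min-Max Langevin Dynamics and Algorithm in Strongly Convex-Strongly Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the convergence rate of min-max Langevin dynamics can be improved for entropy-regularized zero-sum games on $\mathbb R^d$ whose payoff is $L$-smooth and $\alpha$-strongly convex-strongly concave. Coupling between the players can speed up finite-dimensional gradient descent-ascent by an unbounded factor. We show that in the space of distributions it gains at most a universal factor, on every such game. The worst-case time for the mean-field dynamics to halve its Wasserstein distance to equilibrium equals the inverse log-Sobolev rate of the equilibrium, up to constants independent of the dimension, the temperature and the payoff. Arbitrarily close to equilibrium, we prove a lower bound of the same kind with the Poincaré rate. The log-Sobolev lower bound extends to the finite-particle dynamics with at least $dL^2/\alpha^2$ particles, and to its discretization with step size at most $\alpha/(2dL^2)$. The main ingredient is that no convex-concave payoff can punish all deviations from equilibrium much more than the entropy already does.

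## 1 Introduction

A mixed strategy in a zero-sum game with continuous actions is a probability distribution. When the payoff is regularized by entropy, a natural way to find an equilibrium is for both players to run Langevin dynamics against each other. Cai, Mitra, Wang and Wibisono (2025) analyzed this method for payoffs $V$ that are smooth and $\alpha$-strongly convex-strongly concave. They proved that the mean-field dynamics converges at a rate of order $\alpha$. They also proved that its particle approximation and its time discretization do so up to explicit biases.

The rate $\alpha$ takes no account of the interaction between the players. In finite dimensions this can be very pessimistic. Consider
$$V(x,y)=\tfrac\alpha2x^2+\beta xy-\tfrac\beta2y^2,\qquad \beta\gg\alpha .$$
The descent-ascent flow converges at rate $(\alpha+\beta)/2$, because the coupling rotates the weakly damped coordinate into the strongly damped one. The same is true of the Langevin version with one particle per player.

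For this payoff the mean-field dynamics does not inherit the speedup, since a bilinear term acts on the means and leaves the variances alone. A general convex-concave payoff, however, can couple variances and other nonlinear statistics as well. One may hope that a rich enough coupling reaches every slow mode. This leads to our question:

> *Is there a strongly convex-strongly concave game on which min-max Langevin dynamics is much faster than ordinary Langevin dynamics aimed at the same equilibrium?*

We show that there is none, when speed is measured by the worst-case time to reduce the error by a constant factor. Our lower bounds hold for each game separately. Thus no additional hypothesis on the coupling can improve this time by more than a constant factor beyond what the isoperimetry of the equilibrium allows.

**Related work.** The convergence of the mean-field dynamics was posed as a problem by Wang and Chizat (2024). It holds under strong convexity (Conger et al., 2024; Cai et al., 2025) and can fail without convexity (Mourrat and Pillaud-Vivien, 2026). Wang and Chizat (2026) and Seo et al. (2026) prove local exponential stability on tori. The former obtain a rate at least that given by the Poincaré constant of the equilibrium, and note its tightness in the non-interacting case.

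The closest lower bound is due to An and Wang (2026). For equilibria with polynomial tails, they show that interaction does not remove the slow modes located far out in the tails. Our equilibria are strongly log-concave, so the slow modes may lie in the bulk, where the coupling acts at full strength.

The benefit of coupling in finite dimensions is studied by Abernethy et al. (2021) and Wang and Chizat (2023). For linear diffusions it is studied by Hwang et al. (1993) and Lelièvre et al. (2013). Our proofs use Prékopa's theorem and E. Milman's equivalences for log-concave measures. Bounding a relaxation time through an almost stationary state is a familiar idea for non-reversible Markov processes; see Chatterjee (2023).

### 1.1 Problem Setting

For a temperature $\tau>0$ and the entropy $H$, the game is
$$\min_{\rho^X}\max_{\rho^Y}\ \mathcal F(\rho^X,\rho^Y):=\mathbb E_{\rho^X\otimes\rho^Y}[V]-\tau H(\rho^X)+\tau H(\rho^Y).$$
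We work under Assumption 1 below, and write $\nu=\nu^X\otimes\nu^Y$ for the equilibrium and $\kappa=L/\alpha$.

Let $\lambda_{\rm LS}$ and $\lambda_{\rm P}$ be $\tau$ times the optimal log-Sobolev and Poincaré constants of $\nu$. They govern the ordinary Langevin dynamics that each player would run against an opponent frozen at equilibrium. We have $\alpha\le\lambda_{\rm LS}\le\lambda_{\rm P}$. The letters $c,C$ denote positive universal constants.

**(1) The mean-field dynamics.** Independent processes $X_t\sim\rho_t^X$ and $Y_t\sim\rho_t^Y$ follow
$$\begin{aligned}dX_t&=-\textstyle\int\nabla_xV(X_t,y)\,\rho^Y_t(dy)\,dt+\sqrt{2\tau}\,dB^X_t,\\ dY_t&=\textstyle\int\nabla_yV(x,Y_t)\,\rho^X_t(dx)\,dt+\sqrt{2\tau}\,dB^Y_t.\end{aligned}\tag{1}$$

> **Main Result 1.** For every game satisfying Assumption 1, the worst-case time for (1) to halve its $W_2$ distance to $\nu$ lies between $c/\lambda_{\rm LS}$ and $(\log4)/\lambda_{\rm LS}$. There are also initial laws arbitrarily close to $\nu$ that need time $c/\lambda_{\rm P}$. See Theorem 4 and Corollary 6.

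**(2) The particle dynamics.** Each player keeps $N$ particles and uses the opponent's empirical measure. For $\mathbf z=(x^1,\dots,x^N,y^1,\dots,y^N)$, let $b(\mathbf z)$ have components $-\frac1N\sum_j\nabla_xV(x^i,y^j)$ and $\frac1N\sum_j\nabla_yV(x^j,y^i)$. The dynamics is
$$d\mathbf Z_t=b(\mathbf Z_t)\,dt+\sqrt{2\tau}\,d\mathbf B_t.\tag{2}$$
The *average particle* is the pair $(X^I,Y^I)$ for a uniformly random index $I$.

> **Main Result 2.** For every such game there is an initial law with duality gap at most $C\tau$ that is slow for all $N\ge\kappa^2d$: the KL divergence of the average particle from $\nu$ stays above $c$ until time $c/\lambda_{\rm LS}$. See Theorem 8.

**(3) The particle algorithm.** With step size $\eta$ and independent standard Gaussian vectors $\zeta_k$, the update is
$$\mathbf z_{k+1}=\mathbf z_k+\eta\, b(\mathbf z_k)+\sqrt{2\tau\eta}\,\zeta_k.\tag{3}$$

> **Main Result 3.** From the same initial law, for all $N\ge\kappa^2d$ and $\eta\le\alpha/(2dL^2)$, the algorithm needs at least $c/(\eta\lambda_{\rm LS})$ iterations to bring that divergence below $c$. See Theorem 9.

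**Organization.** Section 2 fixes notation and states the results we cite. Section 3 presents the slow initial laws. Sections 4, 5 and 6 treat (1), (2) and (3), and Section 7 discusses what remains open. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and Definitions

All strategies have finite second moments. We write $\mathsf{KL}(\mu\|\pi)=\mathbb E_\mu\log\frac\mu\pi$ and $\mathsf{FI}(\mu\|\pi)=\mathbb E_\mu\|\nabla\log\frac\mu\pi\|^2$, and set
$$\lambda_{\rm LS}(\pi)=\tau\inf_\mu\frac{\mathsf{FI}(\mu\|\pi)}{2\,\mathsf{KL}(\mu\|\pi)},\qquad \lambda_{\rm P}(\pi)=\tau\inf_f\frac{\mathbb E_\pi\|\nabla f\|^2}{\mathsf{Var}_\pi f}.$$
For a product measure, each quantity is the minimum over the two factors. By Otto and Villani (2000), Talagrand's inequality $\tau\,\mathsf{KL}(\mu\|\pi)\ge\frac12\lambda_{\rm LS}(\pi)W_2(\mu,\pi)^2$ holds.

The best responses are $\Phi^X(\rho^Y)\propto\exp(-\mathbb E_{\rho^Y}V(\cdot,Y)/\tau)$ and $\Phi^Y(\rho^X)\propto\exp(\mathbb E_{\rho^X}V(X,\cdot)/\tau)$. For $\rho=\rho^X\otimes\rho^Y$, let $\Phi(\rho)=\Phi^X(\rho^Y)\otimes\Phi^Y(\rho^X)$ and
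$$\mathsf{FI}(\rho)=\mathsf{FI}(\rho\|\Phi(\rho)),\qquad \mathsf{DG}(\rho)=\max_\sigma\mathcal F(\rho^X,\sigma)-\min_\mu\mathcal F(\mu,\rho^Y).$$

### 2.2 Assumptions and Known Results

We use the same hypothesis as Cai et al. (2025).

**Assumption 1.** $V\in C^4(\mathbb R^d\times\mathbb R^d)$ satisfies $\nabla^2_{xx}V\succeq\alpha I$, $-\nabla^2_{yy}V\succeq\alpha I$ and $\|\nabla^2V\|_{\rm op}\le L$, where $\alpha>0$.

Their paper proves the following under this assumption.

- **(F1)** The equilibrium $\nu$ is unique and $(\alpha/\tau)$-strongly log-concave, with total variance $\mathsf{Var}(\nu)\le2\tau d/\alpha$. Every product law satisfies $\tau\,\mathsf{KL}(\rho\|\nu)\le\mathsf{DG}(\rho)=\tau\,\mathsf{KL}(\rho\|\Phi(\rho))$.
- **(F2)** The law $\rho_t$ of (1) has velocity field $-\tau\nabla\log(\rho_t/\Phi(\rho_t))$ and converges to $\nu$. Moreover $\mathsf{FI}(\rho_t)\le e^{-2\alpha t}\mathsf{FI}(\rho_0)$.
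- **(F3)** The drift $b$ is $2L$-Lipschitz and $-b$ is $\alpha$-strongly monotone. The map $\mathrm{id}+\eta b$ is $1$-Lipschitz for $\eta\le\alpha/(2L^2)$.

We also need two theorems about a log-concave probability density $\pi$ on $\mathbb R^d$, stated here for $\tau=1$.

- **(M1)** (Milman, 2009.) Some $1$-Lipschitz $f$ has $\mathbb E_\pi|f-\mathbb E_\pi f|\ge c/\sqrt{\lambda_{\rm P}(\pi)}$.
- **(M2)** (Milman, 2010, with Ledoux, 1994.) Suppose $\pi\{\mathrm{dist}(\cdot,A)\ge r\}\le e^{1-ar^2}$ for all $r>0$ and all Borel sets $A$ with $\pi(A)\ge\frac12$. Then $\lambda_{\rm LS}(\pi)\ge c_0a$ for a universal $c_0>0$.

## 3 Slow States Near the Equilibrium Distribution

We state the lower bounds in terms of the minimizing player. Replacing $V(x,y)$ by $-V(y,x)$ exchanges the players, and choosing the slower player gives the results of Section 1.1. A *scale* is a pair $(\lambda,\varepsilon)$ of one of two kinds:

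- the *global scale* $(\lambda_{\rm LS}(\nu^X),1)$;
- a *local scale* $(\lambda_{\rm P}(\nu^X),\varepsilon)$ with $0<\varepsilon\le1$.

**Theorem 1.** *Under Assumption 1, for every scale $(\lambda,\varepsilon)$ there is a product law $\rho=\rho^X\otimes\rho^Y$ with the following properties, where $r=c\sqrt{\tau\varepsilon/\lambda}$.*

1. *It nearly solves the game: $\mathsf{DG}(\rho)\le C\tau\varepsilon$ and $\mathsf{FI}(\rho)\le C\varepsilon\lambda/\tau$.*
2. *It is separated from equilibrium: $W_2(\rho^X,\nu^X)\ge2r$, and every $\mu$ with $W_2(\mu,\rho^X)\le r$ has $\mathsf{KL}(\mu\|\nu^X)\ge c\varepsilon$.*

We call the law constructed in Appendix B the *slow state* at scale $(\lambda,\varepsilon)$. It is the equilibrium of a game in which the minimizing player receives a small extra reward. The difficulty is to show that the opponent cannot cancel this reward, however strong the coupling is.

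At a local scale the reward is close to a function with two values. By convexity in $x$, the opponent can only tilt $\nu^X$ into another log-concave law, and such a tilt cannot imitate this reward. Duality then gives a deviation from $\nu^X$ that collects the reward while changing the opponent's payoff by a bounded amount in $L^1$. Concavity in $y$ upgrades this $L^1$ bound to the exponential moment that controls the duality gap.

The global scale concerns rare events, and it needs the following lemma.

**Lemma 2.** *Under Assumption 1, let $\mu$ be a probability measure with bounded density relative to $\nu^X$. Then there is a probability measure $\tilde\mu$ with*
$$\tilde\mu\ \ge\ \frac{\mu}{2304\,(1+\mathsf{KL}(\mu\|\nu^X))}\qquad\text{and}\qquad\mathsf{DG}(\tilde\mu\otimes\nu^Y)\le2\tau .$$

The duality gap of $\mu\otimes\nu^Y$ itself can be arbitrarily large compared with $\tau\,\mathsf{KL}(\mu\|\nu^X)$. The lemma hides $\mu$ inside an almost unexploitable strategy, with a weight that does not depend on the coupling. We prove it in Appendix B.2.

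Convexity cannot simply be dropped, as the next example shows. Appendix B.4 verifies it.

**Example 3.** Let $d=\tau=1$ and $M>0$. Let $e^{-U}$ be the equal mixture of $\mathcal N(\pm1,1/M)$, and let $V(x,y)=U(x)+sy\tanh(Mx)-\frac M2y^2$. For $s$ large enough, $\mathsf{DG}(\rho)\ge\frac M4W_2(\rho,\nu)^2$ for all product laws, although $\lambda_{\rm P}\le1$.

## 4 Lower Bound for the Mean-Field Min-Max Langevin Dynamics

A slow state moves slowly, so it stays separated from equilibrium for a long time. The results of this section are proved in Appendix C.

**Theorem 4.** *Under Assumption 1, start (1) from the slow state at scale $(\lambda,\varepsilon)$.*

1. *For all $t\le c/\lambda$,*
$$\mathsf{KL}(\rho_t\|\nu)\ge c\varepsilon\qquad\text{and}\qquad W_2(\rho_t,\nu)\ge\tfrac34W_2(\rho_0,\nu).$$
*The first bound still holds if the maximizing player's dynamics runs $\Gamma$ times faster, for any $\Gamma>0$.*
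2. *Let $Q$ be any of $W_2(\cdot,\nu)^2$, $\mathsf{KL}(\cdot\|\nu)$, $\mathsf{DG}$ and $\mathsf{FI}$. If $A\ge1$ and $Q(\rho_t)\le Ae^{-2\gamma t}Q(\rho_0)$ for all $t\ge0$, then $\gamma\le C\lambda\log(eA)$.*

In particular, on no game can the exponent $\alpha$ in (F2) be raised above $C\lambda_{\rm LS}$.

An elementary argument gives a weaker statement. Starting from a point mass, convexity keeps the variance of any $1$-Lipschitz function of $X_t$ below $2\tau t$. This limits the rate to $\lambda_{\rm P}$ up to a factor logarithmic in $d$. It does not apply to warm starts and does not detect $\lambda_{\rm LS}$.

The global lower bound is matched by a standard convexity computation, which we include for completeness.

**Proposition 5.** *Under Assumption 1, every product law satisfies $\tau\,\mathsf{FI}(\rho)^{1/2}\ge\frac12\lambda_{\rm LS}W_2(\rho,\nu)$. Every solution of (1) satisfies $W_2(\rho_t,\nu)^2\le e^{-\lambda_{\rm LS}t}\,W_2(\rho_0,\nu)^2$.*

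Let $T_{1/2}$ be the first time at which $W_2(\rho_t,\nu)\le\frac12W_2(\rho_0,\nu)$ holds for all product initial laws. Combining Theorems 1 and 4 with Proposition 5, (F1) and Talagrand's inequality gives the following.

**Corollary 6.** *Under Assumption 1, each of the quantities*
$$\inf_{\rho}\frac{\mathsf{DG}(\rho)}{W_2(\rho,\nu)^2},\qquad\inf_{\rho}\frac{\tau\,\mathsf{FI}(\rho)^{1/2}}{W_2(\rho,\nu)},\qquad\frac1{T_{1/2}}$$
*lies between $\lambda_{\rm LS}/2$ and $C\lambda_{\rm LS}$. The infima are over product laws $\rho\ne\nu$.*

The bound in Theorem 4(2) depends on the prefactor $A$. When one player is sufficiently stiffer than the other, as in the example of Section 1, the linearized dynamics has a mode that is slow for all time.

**Proposition 7.** *Under Assumption 1, suppose $\lambda_{\rm P}(\nu^Y)\ge C\lambda_{\rm P}(\nu^X)$. Then the linearization of (1) at $\nu$ has a nonzero solution proportional to $e^{-zt}$, for a real $z\in[\lambda_{\rm P},C\lambda_{\rm P}]$.*

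## 5 Lower Bound for the Finite-Particle Min-Max Langevin Dynamics

One particle per player can benefit from coupling, but it converges to a biased law. With enough particles, the lower bound of Theorem 4 returns. Here and in Section 6, the initial pairs $(X^i,Y^i)$ are independent samples from the slow state $\rho$.

**Theorem 8.** *Under Assumption 1, fix a scale $(\lambda,\varepsilon)$ and let $N\ge\kappa^2d/\varepsilon$. For all $t\le c/\lambda$, the law $\rho_t^{\rm avg}$ of the average particle of (2) satisfies*
$$\mathsf{KL}(\rho^{\rm avg}_t\|\nu)\ge c\varepsilon\qquad\text{and}\qquad W_2(\rho_t^{\rm avg},\nu)\ge\tfrac34W_2(\rho,\nu).$$

## 6 Lower Bound for the Discrete-Time Finite-Particle Min-Max Langevin Algorithm

**Theorem 9.** *Under Assumption 1, fix a scale $(\lambda,\varepsilon)$, and let $N\ge\kappa^2d/\varepsilon$ and $\eta\le\varepsilon\alpha/(2dL^2)$. Then the average particle of (3) satisfies both bounds of Theorem 8 at every iteration $k\le c/(\eta\lambda)$.*

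For accuracy $\varepsilon\le1$, Cai et al. (2025) take $N\ge270\kappa^4d/\varepsilon$ and $\eta=\varepsilon\alpha^3/(7500dL^4)$. These choices meet our conditions, both at the local scale with this $\varepsilon$ and at the global scale. We prove Theorems 8 and 9 in Appendix D.

## 7 Discussion

Cai et al. (2025) ask whether isoperimetry of the equilibrium can replace strong convexity. Our results give a converse within their class of games. A fast uniform convergence guarantee forces the equilibrium to satisfy a log-Sobolev inequality with a comparable constant.

The lower bounds concern the rate and do not address the size of the bias terms. They are worst-case over the initial law, which depends on the game, and we have not optimized the constants.

We do not determine the asymptotic exponent when an arbitrary prefactor is allowed. Proposition 7 bounds it only for the linearized dynamics, and only when the two Poincaré constants are well separated. It would be interesting to know whether a balanced game can have an asymptotic exponent far above $\lambda_{\rm P}$ after a long transient.

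## References

- J. Abernethy, K. Lai and A. Wibisono. Last-iterate convergence rates for min-max optimization. *ALT*, 2021.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- J. An and L. Wang. Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528, 2026.
- Y. Cai, S. Mitra, X. Wang and A. Wibisono. On the convergence of min-max Langevin dynamics and algorithm. *COLT*, 2025.
- S. Chatterjee. Spectral gap of nonreversible Markov chains. Preprint, 2023.
- L. Conger, F. Hoffmann, E. Mazumdar and L. Ratliff. Coupled Wasserstein gradient flows for min-max and cooperative games. Preprint, 2024.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.* 39, 1953.
- C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating Gaussian diffusions. *Ann. Appl. Probab.* 3, 1993.
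- M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121, 1994.
- T. Lelièvre, F. Nier and G. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* 152, 2013.
- E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 2009.
- E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.* 154, 2010.
- J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- G. Seo, M. Shin, P. Monmarché and B. Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
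- G. Wang and L. Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. *NeurIPS*, 2023.
- G. Wang and L. Chizat. Open problem: convergence of single-timescale mean-field Langevin descent-ascent for two-player zero-sum games. *COLT*, 2024.
- G. Wang and L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

## Appendix A. Technical Lemmas

Replacing $(V,t,\eta)$ by $(V/\tau,\tau t,\tau\eta)$ reduces every statement to $\tau=1$, which we assume from now on.

### A.1 The Interaction Kernel

For $(\bar X,\bar Y)\sim\nu$, define
$$K(x,y)=\mathbb E\big[V(x,y)-V(x,\bar Y)-V(\bar X,y)+V(\bar X,\bar Y)\big].$$
This kernel has mean zero in each variable under $\nu$. It satisfies $|K(x,y)|\le L\,\mathbb E\|x-\bar X\|\,\mathbb E\|y-\bar Y\|$, which justifies the exchanges of integrals below.

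For measures $\mu$ and $\sigma$, put $K_\mu(y)=\int K(x,y)\mu(dx)$ and $K^\sigma(x)=\int K(x,y)\sigma(dy)$. For functions, put $K^\top h=K_{h\nu^X}$ and $Kg=K^{g\nu^Y}$. Since $\nu$ is a fixed point of $\Phi$,
$$\Phi^X(\sigma)\propto e^{-K^\sigma}\nu^X,\qquad\Phi^Y(\mu)\propto e^{K_\mu}\nu^Y.$$
By (F1), and by Jensen's inequality for the last step,
$$\Psi(\mu):=\mathsf{DG}(\mu\otimes\nu^Y)=\mathsf{KL}(\mu\|\nu^X)+\log\mathbb E_{\nu^Y}e^{K_\mu}\ \ge\ \mathsf{KL}(\mu\|\nu^X).\tag{4}$$

Call $\psi$ a *log-concave tilt* of a log-concave density $\pi$ if $e^\psi\pi$ is log-concave. Then $s\psi+a$ is also one, for $s\in[0,1]$ and $a\in\mathbb R$. Convexity-concavity of $V$ gives, for all probability measures $\mu$ and $\sigma$:
$$-K^\sigma\text{ is a log-concave tilt of }\nu^X,\qquad K_\mu\text{ is a log-concave tilt of }\nu^Y.\tag{5}$$

Let $\mathcal K=\{Kg:\|g\|_\infty\le\frac12\}$. This set is convex and symmetric. Its elements are centered under $\nu^X$. They are log-concave tilts of $\nu^X$, by (5) applied to $\sigma=(1-g+\mathbb Eg)\nu^Y$. For a signed measure $m$ with bounded density relative to $\nu^X$, Fubini's theorem gives
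$$\sup_{\psi\in\mathcal K}\int\psi\,dm=\tfrac12\|K_m\|_{L^1(\nu^Y)}.\tag{6}$$

### A.2 Log-Concave Tilts

**Lemma 10.** *Let $\psi$ be a log-concave tilt of $\pi$.*

1. *The function $F_\psi(a)=\mathbb E_\pi\min\{1,e^{\psi-a}\}$ is log-concave on $\mathbb R$.*
2. *If $m\ge\max\{1,\mathbb E_\pi|\psi|\}$, then $\mathbb E_\pi e^{\psi/(24m)}\le2$.*

*Proof.* Write $\pi=e^{-u}$. Then
$$F_\psi(a)=\int\exp\big(-\max\{u(x),\,u(x)-\psi(x)+a\}\big)\,dx.$$
The maximum is jointly convex in $(x,a)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), which proves the first claim.

For the second claim, replace $\psi$ by $\psi/m$, so that $\mathbb E|\psi|\le1$. Note that $F_\psi(a)=\mathbb P(\psi+E\ge a)$ for an independent standard exponential variable $E$. Markov's inequality gives $F_\psi(-4)\ge\frac34$ and $F_\psi(8)\le\frac14$. By log-concavity, for $a\ge8$,
$$\pi(\psi\ge a)\le F_\psi(a)\le\tfrac14\,3^{-(a-8)/12}\le\tfrac12e^{-a/12}.$$
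Integrating this tail gives $\mathbb Ee^{\psi/24}\le e^{1/3}+\frac12e^{-1/3}<2$. ∎

### A.3 Equilibria with an Extra Reward

Call $\phi:\mathbb R^d\to\mathbb R$ a *reward* if it is smooth and bounded, with bounded first and second derivatives.

**Lemma 11.** *For each reward $\phi$ there is a unique product law $\rho$ with $\rho^X\propto e^\phi\Phi^X(\rho^Y)$ and $\rho^Y=\Phi^Y(\rho^X)$. For all $\mu$, it satisfies*
$$\Psi(\mu)-\mathbb E_\mu\phi\ \ge\ \Psi(\rho^X)-\mathbb E_{\rho^X}\phi+\mathsf{KL}(\mu\|\rho^X).\tag{7}$$
*Moreover,*
$$\mathsf{FI}(\rho)=\mathbb E_{\rho^X}\|\nabla\phi\|^2,\qquad\mathsf{DG}(\rho)=\mathbb E_{\rho^X}\phi+\log\mathbb E_{\rho^X}e^{-\phi}.\tag{8}$$

*Proof.* We minimize $J(\mu)=\Psi(\mu)-\mathbb E_\mu\phi$. By (4) and Talagrand's inequality, a minimizing sequence has bounded second moments, so a subsequence converges weakly. Along it $K_\mu$ converges pointwise, because $K$ grows linearly in $x$. Fatou's lemma and the lower semicontinuity of $\mathsf{KL}$ show that the limit $\rho^X$ is a minimizer.

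Set $\rho^Y=\Phi^Y(\rho^X)$ and $\mu'\propto e^{\phi-K^{\rho^Y}}\nu^X$. By convexity of $\mathsf{KL}$, the right derivative of $J((1-s)\rho^X+s\mu')$ at $s=0$ is at most
$$\mathsf{KL}(\mu'\|\nu^X)-\mathsf{KL}(\rho^X\|\nu^X)+\int(K^{\rho^Y}-\phi)\,d(\mu'-\rho^X)=-\mathsf{KL}(\rho^X\|\mu').$$
Hence $\rho^X=\mu'$, which proves existence.

Now let $\rho$ be any solution. The Gibbs variational principle gives $\log\mathbb E_{\nu^Y}e^{K_\mu}\ge\mathbb E_\mu K^{\rho^Y}-\mathsf{KL}(\rho^Y\|\nu^Y)$, with equality at $\mu=\rho^X$. Also, $\mathsf{KL}(\mu\|\nu^X)+\mathbb E_\mu[K^{\rho^Y}-\phi]$ differs from $\mathsf{KL}(\mu\|\rho^X)$ by a constant. These two facts give (7), and (7) gives uniqueness. Finally, (8) follows from (F1) and $\rho/\Phi(\rho)\propto e^\phi$. ∎

## Appendix B. Proofs for the Slow States

### B.1 Proof of Theorem 1 at a Local Scale

Let $\lambda=\lambda_{\rm P}(\nu^X)$. We first find a deviation that collects a two-level reward and that the opponent cannot punish strongly.

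**Lemma 12.** *There are a reward $\varphi$ with values in $[0,1]$ and $\|\nabla\varphi\|_\infty\le C\sqrt\lambda$, and a function $h$ with $\|h\|_\infty\le1$, such that*
$$\mathbb E_{\nu^X}h=0,\qquad\mathbb E_{\nu^X}[h\varphi]\ge c,\qquad\mathbb E_{\nu^Y}e^{c|K^\top h|}\le4.$$

*Proof.* **(1) The reward.** Take $f$ from (M1) and mollify it, so that it is smooth with bounded Hessian. Put $G=\sqrt\lambda\,(f-\mathbb Ef)$. Then $\mathbb EG^2\le1$ and $\mathbb EG_+=\mathbb EG_-\ge c_1$ for a universal $c_1\in(0,\frac12]$. By Cauchy–Schwarz, each of the events $\{G<0\}$ and $\{G>c_1/2\}$ has probability at least $p:=c_1^2/4$.

Let $\delta=p/24$, and split $[0,c_1/2]$ into $\lceil1/\delta\rceil$ equal intervals. One of them, say $(a_0,a_1)$, contains $G$ with probability at most $\delta$. Let $\varphi=\chi(G)$, where $\chi$ rises smoothly from $0$ to $1$ on this interval with slope at most $2/(a_1-a_0)$. Then $\|\nabla\varphi\|_\infty\le C\sqrt\lambda$. The function $\varphi$ agrees with the indicator of $B=\{G\ge a_1\}$ outside a set of probability $\delta$, and $q:=\nu^X(B)$ lies in $[p,1-p]$.

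**(2) No log-concave tilt imitates it.** Let $M=2\log(1/\delta)$. Suppose a log-concave tilt $\psi$ of $\nu^X$ has $\mathbb E|\psi-M\varphi|\le\delta$. The map $s\mapsto\min\{1,e^s\}$ is $1$-Lipschitz with values in $[0,1]$. Hence $F_\psi(a)$ is within $2\delta$ of
$$q\min\{1,e^{M-a}\}+(1-q)\min\{1,e^{-a}\}.$$
It follows that $F_\psi(0)\ge1-2\delta$, $F_\psi(M/2)\le q+3\delta$ and $F_\psi(M)\ge q-2\delta$. Lemma 10(1) then gives
$$(q+3\delta)^2\ge(1-2\delta)(q-2\delta),$$
and so $q(1-q)\le11\delta$. This contradicts $q(1-q)\ge p/2=12\delta$.

**(3) Duality.** By step (2), $M\varphi$ has $L^1(\nu^X)$ distance at least $\delta$ from the convex set $\mathcal K+\mathbb R$. The Hahn–Banach theorem gives $h$ with $\|h\|_\infty\le1$ such that $\mathbb E[h(M\varphi-\psi)]\ge\delta$ for all $\psi\in\mathcal K+\mathbb R$. Varying the additive constant shows that $\mathbb Eh=0$. By (6),
$$M\,\mathbb E[h\varphi]\ge\delta+\tfrac12\|K^\top h\|_{L^1(\nu^Y)}.$$
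Thus $\mathbb E[h\varphi]\ge\delta/M$ and $\|K^\top h\|_{L^1}\le2M$.

Both $(1\pm h)\nu^X$ are probability measures, so $\pm K^\top h$ are log-concave tilts of $\nu^Y$ by (5). Lemma 10(2), applied to both signs, gives $\mathbb Ee^{|K^\top h|/(48M)}\le4$. ∎

A centered variable $\xi$ with $\mathbb Ee^{|\xi|}\le4$ satisfies $\mathbb Ee^{s\xi}\le1+6s^2$ for $|s|\le\frac12$, by Taylor's formula. Also $\mathsf{KL}((1+sh)\nu^X\|\nu^X)\le s^2$. So (4) and Lemma 12 give
$$\Psi\big((1+sh)\nu^X\big)\le Cs^2\qquad\text{for }0\le s\le c.$$

Let $\theta=\sqrt\varepsilon$, and let $\rho$ be given by Lemma 11 for the reward $\phi=\theta\varphi$. Apply (7) to $\mu=(1+sh)\nu^X$ and use $\Psi(\rho^X)\ge0$. This gives
$$\theta\,(\mathbb E_{\rho^X}\varphi-\mathbb E_{\nu^X}\varphi)\ge c\theta s-Cs^2.$$
Taking $s$ to be a small universal multiple of $\theta$ yields $\mathbb E_{\rho^X}\varphi-\mathbb E_{\nu^X}\varphi\ge c_2\theta$ for a universal $c_2>0$.

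By (8) and Hoeffding's lemma, $\mathsf{FI}(\rho)\le C\varepsilon\lambda$ and $\mathsf{DG}(\rho)\le\varepsilon/8$. This is property 1.

Since $\varphi$ is $C\sqrt\lambda$-Lipschitz, we may set $r=c_2\theta/(2C\sqrt\lambda)$ and obtain $W_2(\rho^X,\nu^X)\ge2r$. Any $\mu$ with $W_2(\mu,\rho^X)\le r$ has $\mathbb E_\mu\varphi-\mathbb E_{\nu^X}\varphi\ge c_2\theta/2$. Pinsker's inequality then gives $\mathsf{KL}(\mu\|\nu^X)\ge c_2^2\varepsilon/2$. This is property 2. ∎

### B.2 Proof of Lemma 2

Let $D=\mathsf{KL}(\mu\|\nu^X)$ and $B=24(1+D)$. For $\psi\in\mathcal K$, take $m=1+\|\psi\|_{L^1(\nu^X)}$. The Gibbs variational principle and Lemma 10(2) give
$$\mathbb E_\mu\psi\le24m\,(D+\log2)\le B+B\|\psi\|_{L^1(\nu^X)}.$$
Equivalently,
$$\sup_{\psi\in\mathcal K}\ \min_{\|h\|_\infty\le B}\big(\mathbb E_\mu\psi-\mathbb E_{\nu^X}[h\psi]\big)\le B.$$
The expression is affine in each argument and weak-$*$ continuous in $h$, and the ball is weak-$*$ compact. By the minimax theorem (Fan, 1953), a single $h$ satisfies the bound for all $\psi\in\mathcal K$.

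The elements of $\mathcal K$ are centered, so we may center $h$, after which $\|h\|_\infty\le2B$. The signed measure $w=\mu-\nu^X-h\nu^X$ has total mass zero, and (6) gives $\|K_w\|_{L^1(\nu^Y)}\le2B$.

For $0\le s\le1/(4B)$, the measure
$$\mu_s=\nu^X+sw=s\mu+(1-s-sh)\nu^X$$
is a probability measure with $\mu_s\ge s\mu$ and $K_{\mu_s}=sK_w$. Taking $s=1/(4B)$ in (5) shows that $K_w/(4B)$ is a log-concave tilt of $\nu^Y$, with $L^1$ norm at most $\frac12$. Lemma 10(2) gives $\mathbb E_{\nu^Y}e^{K_w/(96B)}\le2$.

Now take $s=1/(96B)$ and $\tilde\mu=\mu_s$. Then $\tilde\mu=s\mu+(1-s)\nu'$, where $\nu'$ is a probability measure with density at most $2$ relative to $\nu^X$. By (4) and convexity of $\mathsf{KL}$,
$$\Psi(\tilde\mu)\le sD+\log2+\log2\le2.\qquad∎$$

### B.3 Proof of Theorem 1 at the Global Scale

Let $\lambda=\lambda_{\rm LS}(\nu^X)$ and $a=2\lambda/c_0$, and set $\theta_0=18432\,a$. It suffices to find an equilibrium $\rho$ with an extra reward such that
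$$\mathsf{DG}(\rho)\le C,\qquad\mathsf{FI}(\rho)\le C\lambda,\qquad W_2(\rho^X,\nu^X)\ge c/\sqrt\lambda.\tag{9}$$
The KL bound in property 2 then follows from the triangle inequality and Talagrand's inequality.

If $\lambda_{\rm P}(\nu^X)\le6\theta_0$, the local slow state with $\varepsilon=1$ satisfies (9). So assume $\lambda_{\rm P}(\nu^X)>6\theta_0$.

**(1) A distant event.** By the choice of $a$, the hypothesis of (M2) fails. Hence there are $R>0$ and a set $A$ with $\nu^X(A)\ge\frac12$ such that
$$p:=\nu^X\{\mathrm{dist}(\cdot,A)\ge R\}>e^{1-aR^2}.$$
Let $\mu$ be $\nu^X$ conditioned on this event. Then $D:=\mathsf{KL}(\mu\|\nu^X)=\log(1/p)$ satisfies $1+D<aR^2$.

The function $f_0=\min\{\mathrm{dist}(\cdot,A),R\}$ vanishes with probability at least $\frac12$. Therefore $\mathbb E_{\nu^X}f_0^2\le2\,\mathsf{Var}_{\nu^X}f_0\le2/\lambda_{\rm P}(\nu^X)$. A fine mollification gives a nonnegative $1$-Lipschitz reward $f$ with
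$$\mathbb E_{\nu^X}f^2\le\frac3{\lambda_{\rm P}(\nu^X)}\le\frac1{2\theta_0},\qquad\mathbb E_\mu f^2\ge\frac{1+D}{2a}.$$

**(2) Rewarding the event.** Let $\rho_\theta$ be the equilibrium for the reward $\theta f^2$, and put $m(\theta)=\mathbb E_{\rho^X_\theta}f^2$. Then $m(0)\le1/(2\theta_0)$.

Lemma 2 gives $\tilde\mu$ with $\Psi(\tilde\mu)\le2$ and $\mathbb E_{\tilde\mu}f^2\ge1/(4608a)=4/\theta_0$. Using $\tilde\mu$ in (7) shows that $m(\theta_0)\ge2/\theta_0$.

Adding the inequalities (7) for two values $\theta,\theta'$ gives
$$\mathsf{KL}(\rho^X_\theta\|\rho^X_{\theta'})\le(\theta-\theta')\big(m(\theta)-m(\theta')\big)\le|\theta-\theta'|\,\|f\|_\infty^2.$$
By Pinsker's inequality, $m$ is continuous. Choose $\theta\in(0,\theta_0]$ with $m(\theta)=2/\theta_0$, and put $\rho=\rho_\theta$.

**(3) Conclusion.** By (8), $\mathsf{DG}(\rho)\le\theta m(\theta)\le2$ and $\mathsf{FI}(\rho)\le4\theta^2m(\theta)\le8\theta_0$. Since $f$ is $1$-Lipschitz,
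$$W_2(\rho^X,\nu^X)\ge\sqrt{m(\theta)}-\sqrt{m(0)}\ge1/\sqrt{2\theta_0}.$$
As $\theta_0$ is a universal multiple of $\lambda$, this proves (9). ∎

### B.4 Verification of Example 3

The equilibrium is $\nu^X=e^{-U}$ and $\nu^Y=\mathcal N(0,1/M)$. Since $\nu^X$ has variance at least $1$, we have $\lambda_{\rm P}\le1$. Being a bounded perturbation of a strongly log-concave density, $\nu^X$ satisfies a log-Sobolev inequality with some constant $\ell>0$.

Write $T(x)=\tanh(Mx)$. The two Gaussian components of $\nu^X$ are $\nu_\pm=(1\pm T)\nu^X$. For a strategy $\mu$, put
$$m=\mathbb E_\mu T,\qquad q_\pm=\frac{1\pm m}2,\qquad\mu_\pm=\frac{(1\pm T)\mu}{1\pm m}.$$
A direct computation gives $\sum_\pm q_\pm\mathsf{KL}(\mu_\pm\|\nu_\pm)\le\mathsf{KL}(\mu\|\nu^X)$.

The mixture $\hat\mu=\sum_\pm q_\pm\nu_\pm$ equals $(1+mT)\nu^X$. Talagrand's inequality gives $W_2(\mu,\hat\mu)^2\le\frac2M\mathsf{KL}(\mu\|\nu^X)$ and $W_2(\hat\mu,\nu^X)^2\le2m^2/\ell$. If $s^2\ge2M^2/\ell$, it follows that
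$$\Psi(\mu)=\mathsf{KL}(\mu\|\nu^X)+\frac{s^2m^2}{2M}\ge\frac M4W_2(\mu,\nu^X)^2.$$
Finally, $\mathsf{DG}(\rho)\ge\Psi(\rho^X)+\mathsf{KL}(\rho^Y\|\nu^Y)$, and the last term is at least $\frac M2W_2(\rho^Y,\nu^Y)^2$. ∎

## Appendix C. Proofs for the Mean-Field Dynamics

Let $\rho$ be a slow state with reward $\phi$, and write $S=\mathsf{FI}(\rho)^{1/2}\le C\sqrt{\varepsilon\lambda}$. Let $\tilde Z_t=(\tilde X_t,\tilde Y_t)$ be the stationary solution of
$$d\tilde Z_t=\nabla\log\rho(\tilde Z_t)\,dt+\sqrt2\,dB_t.$$
Its drift is the mean-field drift against $\rho$, plus $\nabla\phi(\tilde X_t)$ in the first component.

### C.1 Proof of Theorem 4

**(1)** Run (1) from $(X_0,Y_0)=\tilde Z_0$ with the same Brownian motions. In the two-speed case, speed up both $Y$ and $\tilde Y$ by the factor $\Gamma$. Put
$$\Delta_t^2=\mathbb E\|X_t-\tilde X_t\|^2+\Gamma^{-1}\mathbb E\|Y_t-\tilde Y_t\|^2.$$
The pairs $(X_t,\tilde X_t)$ and $(Y_t,\tilde Y_t)$ are independent. Therefore, with $Z_t=(X_t,Y_t)$ and the monotone field $v=(\nabla_xV,-\nabla_yV)$,
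$$\frac12\frac d{dt}\Delta_t^2=-\mathbb E\langle Z_t-\tilde Z_t,\,v(Z_t)-v(\tilde Z_t)\rangle-\mathbb E\langle X_t-\tilde X_t,\nabla\phi(\tilde X_t)\rangle\le S\Delta_t.$$
Thus $\Delta_t\le tS$, which is at most $r/2$ for $t\le c/\lambda$.

For every $\Gamma$, this gives $W_2(\rho^X_t,\rho^X)\le r/2$. Property 2 of Theorem 1 then yields $\mathsf{KL}(\rho_t\|\nu)\ge\mathsf{KL}(\rho_t^X\|\nu^X)\ge c\varepsilon$. For $\Gamma=1$ we also have $W_2(\rho_t,\rho)\le r/2\le\frac14W_2(\rho,\nu)$, which gives the second bound.

**(2)** By (F1) and Theorem 1, $\mathsf{KL}(\rho_0\|\nu)\le\mathsf{DG}(\rho_0)\le C\varepsilon$. So for the first three choices of $Q$, part (1) shows that $Q(\rho_t)\ge cQ(\rho_0)>0$ at $t=c/\lambda$. This implies $\gamma\le C\lambda\log(eA)$.

For $Q=\mathsf{FI}$, we may assume $\gamma>0$. By (F2) and the assumed bound,
$$2r\le W_2(\rho_0,\nu)\le\int_0^\infty\mathsf{FI}(\rho_t)^{1/2}dt\le S\int_0^\infty\min\{1,\sqrt Ae^{-\gamma t}\}\,dt=\frac{S\,(1+\frac12\log A)}\gamma.$$
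Since $S/r\le C\lambda$, the claim follows. ∎

### C.2 Proof of Proposition 5

Let $\rho$ be a product law with $\mathsf{FI}(\rho)<\infty$, and let $T$ be the optimal transport map from $\rho$ to $\nu$. The two interaction terms cancel in the identity
$$\mathsf{KL}(\rho\|\Phi(\rho))-\mathsf{KL}(\nu\|\Phi(\rho))=\mathsf{KL}(\rho\|\nu)+\mathbb E_{\rho^X}K^{\rho^Y}-\mathbb E_{\rho^Y}K_{\rho^X}=\mathsf{KL}(\rho\|\nu).$$
Relative entropy with respect to the log-concave law $\Phi(\rho)$ is displacement convex, so it lies above its tangents (Ambrosio et al., 2008, Chapters 9–10). Together with Talagrand's inequality, this gives
$$\tfrac12\lambda_{\rm LS}W_2(\rho,\nu)^2\le\mathsf{KL}(\rho\|\nu)\le\mathbb E_\rho\Big\langle\nabla\log\frac\rho{\Phi(\rho)},\,\mathrm{id}-T\Big\rangle.$$
The first claim follows by Cauchy–Schwarz.

Along (1), the right side equals $-\frac12\frac d{dt}W_2(\rho_t,\nu)^2$ for almost every $t$, by (F2) and Theorem 8.4.7 of the same book. Grönwall's lemma proves the second claim when $\mathsf{FI}(\rho_0)<\infty$. Such initial laws are dense in $W_2$, and the synchronous coupling of C.1 shows that (1) does not expand $W_2$. This gives the general case. ∎

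### C.3 Proof of Proposition 7

Let $\mathcal A_X=-\Delta-\nabla\log\nu^X\cdot\nabla$ act on centered functions in $L^2(\nu^X)$, and define $\mathcal A_Y$ similarly. Their spectral gaps are $\lambda_X=\lambda_{\rm P}(\nu^X)$ and $\lambda_Y=\lambda_{\rm P}(\nu^Y)$. Their inverses are compact by strong log-concavity, and $K$ is Hilbert–Schmidt.

For relative density perturbations $(u,g)$, the linearization of (1) is
$$\partial_tu=-\mathcal A_X(u+Kg),\qquad\partial_tg=-\mathcal A_Y(g-K^\top u).$$
For $0\le z\le\lambda_Y/2$, define the self-adjoint operator
$$\mathcal T(z)=I-z\mathcal A_X^{-1}+K(I-z\mathcal A_Y^{-1})^{-1}K^\top.$$
It is norm-continuous in $z$ and differs from $I$ by a compact operator. It is positive definite for $z<\lambda_X$.

The function $h$ of Lemma 12 has $\|h\|_{L^2}\le1$ and $\|K^\top h\|_{L^2}\le C$. Moreover,
$$\langle h,\mathcal A_X^{-1}h\rangle\ge\frac{\langle h,\varphi\rangle^2}{\mathbb E_{\nu^X}\|\nabla\varphi\|^2}\ge\frac c{\lambda_X}.$$
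Hence $\langle h,\mathcal T(z)h\rangle\le1+2C^2-cz/\lambda_X$. This is negative at $z=C_1\lambda_X$ for a universal $C_1$, and that value is at most $\lambda_Y/2$ by hypothesis.

The bottom of the spectrum of $\mathcal T(z)$ therefore vanishes at some $z\in[\lambda_X,C_1\lambda_X]$. By compactness there is $u\ne0$ with $\mathcal T(z)u=0$. With $g=(I-z\mathcal A_Y^{-1})^{-1}K^\top u$, the pair $e^{-zt}(u,g)$ solves the linearized system. ∎

## Appendix D. Proofs for the Finite-Particle Dynamics and Algorithm

Let $\tilde{\mathbf Z}_t$ consist of $N$ independent copies of the stationary process $\tilde Z_t$, and call its drift $\tilde b$. We start (2) and (3) from $\tilde{\mathbf Z}_0$ and drive them with the same Brownian motion, as in Cai et al. (2025).

Write $\|\xi\|_N=(\mathbb E\|\xi\|^2/N)^{1/2}$. The $W_2$ distance from the law of the average particle to $\rho$ is at most the $\|\cdot\|_N$ distance between the coupled systems. As in C.1, it suffices to bound the latter by $r/2$.

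Given $\tilde X_t^i$, the vector $\frac1N\sum_j\nabla_xV(\tilde X^i_t,\tilde Y^j_t)$ is an average of independent terms, with total variance at most $L^2\mathsf{Var}(\rho^Y)/N$. The same holds for the other player. Therefore
$$\|b(\tilde{\mathbf Z}_t)-\tilde b(\tilde{\mathbf Z}_t)\|_N\le S+L\sqrt{\mathsf{Var}(\rho)/N}.$$
By (F1), Talagrand's inequality and Theorem 1,
$$\sqrt{\mathsf{Var}(\rho)}\le\sqrt{\mathsf{Var}(\nu)}+W_2(\rho,\nu)\le C\sqrt{d/\alpha}.$$
Since $N\ge\kappa^2d/\varepsilon$ and $\alpha\le\lambda$, we conclude that
$$\|b(\tilde{\mathbf Z}_t)-\tilde b(\tilde{\mathbf Z}_t)\|_N\le C\sqrt{\varepsilon\lambda}.\tag{10}$$

### D.1 Proof of Theorem 8

By the monotonicity in (F3) and by (10),
$$\frac12\frac d{dt}\|\mathbf Z_t-\tilde{\mathbf Z}_t\|_N^2\le C\sqrt{\varepsilon\lambda}\,\|\mathbf Z_t-\tilde{\mathbf Z}_t\|_N.$$
The distance is thus at most $Ct\sqrt{\varepsilon\lambda}$, which is at most $r/2$ for $t\le c/\lambda$. ∎

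### D.2 Proof of Theorem 9

Let $I=\|\nabla\log\rho\|_{L^2(\rho)}$. We have $\nabla\log\rho=\nabla\log\Phi(\rho)+\nabla\phi$, and $-\Delta\log\Phi(\rho)\le2dL$. Integration by parts gives $I^2\le2dL+IS$, and hence $I\le\sqrt{2dL}+S$.

For $0\le s\le\eta$, it follows that
$$\|\tilde{\mathbf Z}_{t+s}-\tilde{\mathbf Z}_t\|_N\le\eta\big(\sqrt{2dL}+S\big)+2\sqrt{d\eta}.$$
The step size satisfies $\eta L\le\frac12$ and $L^2d\eta\le\varepsilon\lambda$. Since $b$ is $2L$-Lipschitz,
$$\|b(\tilde{\mathbf Z}_{t+s})-b(\tilde{\mathbf Z}_t)\|_N\le S+6L\sqrt{d\eta}\le C\sqrt{\varepsilon\lambda}.\tag{11}$$

With $G=\mathrm{id}+\eta b$, the coupled processes satisfy
$$\mathbf z_{k+1}-\tilde{\mathbf Z}_{(k+1)\eta}=G(\mathbf z_k)-G(\tilde{\mathbf Z}_{k\eta})+\int_{k\eta}^{(k+1)\eta}\big(b(\tilde{\mathbf Z}_{k\eta})-\tilde b(\tilde{\mathbf Z}_s)\big)\,ds.$$
The map $G$ is $1$-Lipschitz by (F3). By (10) and (11), the integral has $\|\cdot\|_N$ norm at most $C\eta\sqrt{\varepsilon\lambda}$. Induction gives $\|\mathbf z_k-\tilde{\mathbf Z}_{k\eta}\|_N\le Ck\eta\sqrt{\varepsilon\lambda}$, which is at most $r/2$ for $k\le c/(\eta\lambda)$. ∎
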